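\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Rank Reduction in Bimatrix Games\\ under Best-Response Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank of a bimatrix game $(A,B)$ is $\rank(A+B)$. Heyman and Gupta showed how to minimize it over positive affine transformations, and asked for rank reduction over the larger class of all games with the same best responses. We answer their question for games with rational payoffs. Call a game reduced if each pure strategy is the unique best response to some mixed strategy. We decide in polynomial time whether the minimum rank in the class is at most $k$, and if so construct a minimizer, in three cases: $k=0$ for all games, $k=1$ for reduced games, and every fixed $k$ for reduced nondegenerate games. The problem is NP-hard for $k=1$ on arbitrary games, for every fixed $k\ge2$ on reduced games, and on reduced nondegenerate games when $k$ is part of the input. Our algorithms yield an exact Nash equilibrium in polynomial time for every rational game that is best-response equivalent to a game of rank at most one.
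\end{abstract}

\section{Introduction}

Bimatrix games form a hierarchy according to the rank of the sum of their payoff matrices \citep{KT}. A Nash equilibrium (NE) can be found in polynomial time at rank $0$ by linear programming, and at rank $1$ by the algorithm of \citet{AGMSS}. At rank $3$ the problem is PPAD-hard \citep{Mehta}. Games with the same equilibria can have different ranks, so it is useful to lower the rank of a game before solving it.

The main theorem of \citet{HG} finds a game of least rank among the positive affine transformations (PATs) of a given game. A PAT preserves each player's entire preference order, whereas equilibria depend only on best responses. Heyman and Gupta therefore close their paper by asking for a rank reduction algorithm that is only required to preserve the best-response correspondences. The difference can be large: Subsection~\ref{sub:example} gives an $n\times n$ game that has the best responses of a zero-sum game, although all of its PATs have rank at least $n-2$.

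In this paper we minimize the rank over the whole best-response class. Let $\rho(A,B)$ denote the minimum. Call a game \emph{reduced} if each pure strategy is the unique best response to some mixed strategy. Theorems~\ref{thm:main} and~\ref{thm:hard} give the complexity of deciding $\rho(A,B)\le k$ for rational games:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $k=0$ & $k=1$ & each fixed $k\ge2$ & $k$ in the input\\
\midrule
reduced and nondegenerate & P & P & P & NP-hard\\
reduced & P & P & NP-hard & NP-hard\\
arbitrary & P & NP-hard & NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\end{center}
In each polynomial case, a positive answer comes with an equivalent game of minimum rank. Any game can be made reduced by deleting strategies, without increasing $\rho$ or creating new equilibria. As a result, we can compute an exact NE of \emph{every} rational game with $\rho\le1$ in polynomial time (Corollary~\ref{cor:NE}).

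\subsection{Prior Work}

\citet{MV} characterized the games that are PATs of zero-sum games, and \citet{KS} gave a polynomial-time test for this property. \citet{Heyman} treated PATs of rank-$1$ games. The work closest to ours is \citet{HG}, which handles all ranks by removing row and column shifts and then minimizing the rank of a matrix pencil in one scalar. We remove shifts in the same spirit, but the one scalar is replaced by a multiplier for each edge of a polyhedron.

The equivalence we use is that of \citet{Liu}. \citet{MU} characterized it through cones of payoff differences and Farkas' lemma, and our test for rank $0$ rests on their duality. \citet{ABWB} described the class of a generic game without weakly dominated actions by type cones. The description of such cones by edge lengths is classical in polytope theory \citep{Shephard,McMullen}. Lemma~\ref{lem:mult} is a version of it, for which we claim no novelty. \citet{TC} showed that PATs are the only player-wise and strategy-wise transformations that preserve best responses in all games, so a transformation that does better must depend on the game. To our knowledge, rank minimization over the best-response class has not been studied before.

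Our proofs borrow three further ideas. \citet{TVX} enumerate nonsingular submatrices and solve polynomial systems in few variables to decompose a matrix into a diagonal part and a positive semidefinite part of fixed rank. The constraints in Lemma~\ref{lem:biaffine} are a real, parametric analogue of the tractable ``0/1/all'' constraints of \citet{CCJ}. Lemma~\ref{lem:quad} adapts the reduction of \citet{Matsui} for linear multiplicative programming.

\subsection{Notation}

We write $\one$ for an all-ones vector, $\mathbf e_j$ for a unit vector, and $\Delta_n$ for the probability simplex in $\R^n$. Row $i$ of a matrix $A$ is $a_i$, and $D_\alpha$ is the diagonal matrix with diagonal $\alpha$. Vector inequalities hold componentwise. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement is true and $0$ otherwise.

Inputs are rational, and running times count bit operations. A real algebraic number is represented by an integer polynomial and an isolating interval.

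\subsection{Outline of the Paper}

Section~\ref{sec:prelim} recalls basic notions, and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} develops the tools and ends with the main result. Section~\ref{sec:hard} gives the hardness results, one of which is proved in the appendix. Section~\ref{sec:impl} contains an example and the consequences for computing equilibria, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

A bimatrix game is a pair $A,B\in\R^{m\times n}$. For $q\in\Delta_n$, let $\br_A(q)$ be the set of indices $i$ that maximize $a_iq$. The pure best responses of the column player to $p\in\Delta_m$ are then $\br_{B^\T}(p)$. A pair $(p,q)$ is an NE if $p$ is supported in $\br_A(q)$ and $q$ is supported in $\br_{B^\T}(p)$.

\begin{definition}
A matrix $A$ is \emph{reduced} if for each $i$ there is a $q$ with $\br_A(q)=\{i\}$. It is \emph{nondegenerate} if $|\br_A(q)|$ never exceeds the size of the support of $q$. A game has either property if both $A$ and $B^\T$ have it.
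\end{definition}

By the minimax theorem, row $i$ is never a unique best response exactly when $a_i$ is componentwise at most a convex combination of the other rows. We also need a standard consequence of nondegeneracy \citep[cf.][]{vS}.

\begin{lemma}\label{lem:nondeg}
Let $A$ be nondegenerate and $q\in\Delta_n$. There is a $q'\in\Delta_n$ with $\br_A(q)\subseteq\br_A(q')$ such that the rows in $\br_A(q')$, restricted to the support of $q'$, are affinely independent.
\end{lemma}
\begin{proof}
Take a vertex $q'$ of the polytope $\{q'\in\Delta_n:\br_A(q)\subseteq\br_A(q')\}$. Let $T$ be its support and $S=\br_A(q')$. The tight constraints determine $q'$. Hence the differences of the rows in $S$, restricted to $T$, span a space of dimension at least $|T|-1\ge|S|-1$.
\end{proof}

\section{Best-Response Equivalent Games and Problem Formulation}\label{sec:problem}

\begin{definition}[\citealp{Liu}]
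Write $A'\sim A$ if $\br_{A'}(q)=\br_A(q)$ for all $q\in\Delta_n$. Two games are \emph{best-response equivalent}, written $(A',B')\sim(A,B)$, if $A'\sim A$ and $(B')^\T\sim B^\T$.
\end{definition}

Equivalent games have the same equilibria. Our problem is to find
\begin{equation}\label{eq:problem}
(\hat A,\hat B)\in\argmin_{(A',B')\sim(A,B)}\rank(A'+B'),
\end{equation}
where $A',B'$ range over real matrices. The optimal value is $\rho(A,B)$. A PAT of $(A,B)$ is a game $(\gamma_1A+\one u^\T,\gamma_2B+v\one^\T)$ with $\gamma_1,\gamma_2>0$. Every PAT is feasible in \eqref{eq:problem}, so $\rho$ never exceeds the minimum found by \citet{HG}.

\begin{lemma}\label{lem:delete}
From any rational game $(A,B)$ one can compute in polynomial time a reduced subgame $(A_0,B_0)$ such that $\rho(A_0,B_0)\le\rho(A,B)$ and every NE of the subgame is an NE of $(A,B)$. If $(A,B)$ is nondegenerate, then the subgame is nondegenerate and has exactly the same equilibria.
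\end{lemma}
\begin{proof}
As long as some pure strategy is never a unique best response, which linear programming detects, delete one such strategy. Suppose it is row $i$. Each set $\br_A(q)$ becomes $\br_A(q)\setminus\{i\}$, and the column player's correspondence is restricted to a face of $\Delta_m$. So no new equilibrium appears and nondegeneracy is preserved. Deleting row $i$ from two equivalent games leaves them equivalent and does not increase their ranks, so $\rho$ does not increase.

Now let $A$ be nondegenerate. It suffices to show that $i$ is never a best response. Otherwise $i\in\br_A(q')$ for some $q'$ as in Lemma~\ref{lem:nondeg}. We have $a_i\le\bar a$ for a convex combination $\bar a$ of other rows. All rows used in $\bar a$ must lie in $\br_A(q')$, and $a_i=\bar a$ on the support of $q'$. This contradicts affine independence.
\end{proof}

\section{Main Result}\label{sec:main}

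Our approach has three parts.
\begin{enumerate}
\item We test whether $\rho=0$ with one linear program.
\item For reduced games, we rewrite \eqref{eq:problem} as minimizing the rank of $D_\alpha X+YD_\beta$ over positive vectors $\alpha,\beta$ that satisfy linear equations.
\item We show that, once a bounded number of entries of $\alpha,\beta$ are treated as parameters, the remaining problem reduces to 2-SAT in the cases covered by the theorem.
\end{enumerate}

\subsection{Rank Reduction to Zero via Linear Programming}

Define the cone $\mathcal K(A)=\{A'':\br_A(q)\subseteq\br_{A''}(q)\text{ for all }q\in\Delta_n\}$.

\begin{lemma}\label{lem:zero}
We have $\rho(A,B)=0$ if and only if $A+A''+B+B''=0$ for some $A''\in\mathcal K(A)$ and $(B'')^\T\in\mathcal K(B^\T)$. This is a linear feasibility problem of polynomial size, and any solution gives an equivalent zero-sum game $(A+A'',B+B'')$.
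\end{lemma}
\begin{proof}
If $A''\in\mathcal K(A)$, then $A+A''\sim A$, because every maximizer of $a_iq$ also maximizes $a_i''q$.

Conversely, let $A'\sim A$. At each vertex $q$ of the polytope $\{q\in\Delta_n:i\in\br_A(q)\}$, the numbers $(a'_i-a'_l)q$ and $(a_i-a_l)q$ are both zero or both positive. There are finitely many triples $(i,l,q)$, so $\tau A'-A\in\mathcal K(A)$ for all large $\tau$. The same holds for the column player. If $A'+B'=0$, take $A''=\tau A'-A$ and $B''=\tau B'-B$.

Finally, by Farkas' lemma, $A''\in\mathcal K(A)$ if and only if there are $\lambda_{ilh}\ge0$ with $a''_i-a''_l\ge\sum_h\lambda_{ilh}(a_i-a_h)$ for all $i,l$.
\end{proof}

\subsection{Edge Multipliers}

Let $A$ be reduced. The pointed polyhedron
\[
\mathcal P=\conv\{a_1,\dots,a_m\}-\R^n_{\ge0}
\]
has the $m$ rows as its vertices. The set $\br_A(q)$ is the vertex set of the face that maximizes $q$, and the bounded faces are those obtained from $q>0$. We call the bounded faces of dimension one and two the \emph{edges} and \emph{polygons} of $A$.

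We use two standard facts. First, the vertices of any face are connected by the edges of that face. In particular, $\{i,l\}$ is an edge exactly when it equals $\br_A(q)$ for some $q\in\Delta_n$. Second, a vertex that does not maximize $q\in\Delta_n$ has a neighbor with a larger payoff, since the unbounded one-dimensional faces have nonpositive directions.

Three vertices are never collinear, so a polygon is determined by any three of its vertices. All edges and polygons can thus be listed with one linear program for each pair or triple of rows.

Let $E$ be the set of edges, oriented arbitrarily, and let $P\in\R^{E\times m}$ be the incidence matrix. Row $e=(i,l)$ of $PA$ is $d_e=a_i-a_l$, and $\ker P=\R\one$. For a polygon $S$, let $z^S\in\{0,\pm1\}^E$ be the unit circulation around its boundary.

\begin{lemma}\label{lem:mult}
Let $A$ be reduced.
\begin{enumerate}
\item[(a)] $A'\sim A$ if and only if $PA'=D_\alpha PA$ for some $\alpha\in\R^E_{>0}$.
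\item[(b)] For a given $\alpha$, this equation has a solution $A'$ if and only if $\sum_ez^S_e\alpha_ed_e=0$ for every polygon $S$. The solution is unique up to adding $\one u^\T$.
\item[(c)] In (a), the edges joining three pairwise adjacent rows have equal multipliers $\alpha_e$. If $A$ is nondegenerate, every polygon is a triangle, and its equation in (b) says exactly that its three multipliers are equal.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $A'\sim A$ and $e=(i,l)$. Choose $q>0$ with $\br_A(q)=\{i,l\}$. Near $q$ no other row is a best response, so the linear functions $a_i-a_l$ and $a'_i-a'_l$ have the same sign on a neighborhood of $q$ in $\R^n$. Both vanish at $q$, so one is a positive multiple of the other.

Conversely, suppose $PA'=D_\alpha PA$ with $\alpha>0$. A row outside $\br_A(q)$ has a neighbor that is better in $A$, and hence in $A'$. Thus $\br_{A'}(q)\subseteq\br_A(q)$. The set $\br_A(q)$ is connected by edges with $d_eq=0$, so $a_i'q$ is constant on it. The two sets are therefore equal.

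(b) The equation is solvable if and only if $\sum_ez_e\alpha_ed_e=0$ for all circulations $z\in\ker P^\T$. We show that the $z^S$ span the circulations. Order the vertices by a vector $q>0$ that gives them distinct payoffs. Let $z\ne0$ be a circulation and let $a_i$ be the lowest vertex that its support touches.

Consider a bounded cross-section of the cone of directions of $\mathcal P$ at $a_i$. Its vertices on which $q$ is positive correspond to the edges going up from $a_i$. They induce a connected subgraph, because each has an increasing path to the top face of the cross-section. Two adjacent ones span a two-dimensional face of $\mathcal P$ with lowest point $a_i$. This face is a polygon, since $\{x\in\mathcal P:xq\ge a_iq\}$ is bounded.

By adding multiples of the circulations of these polygons, we can move all flow at $a_i$ onto one edge, where it is zero by conservation. The new circulation touches only higher vertices, and induction completes the argument. Uniqueness follows from $\ker P=\R\one$.

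(c) The three side vectors of a triangle satisfy only one linear relation, up to scale, which forces equal multipliers. In the nondegenerate case, the vertices of a polygon are affinely independent by Lemma~\ref{lem:nondeg}.
\end{proof}

Now let $(A,B)$ be reduced, with $m,n\ge2$. (The only other reduced games are $1\times1$ and have $\rho=0$.) Let $F$ and $Q\in\R^{F\times n}$ be the edge set and incidence matrix of $B^\T$. Define
\[
X=PAQ^\T,\qquad Y=PBQ^\T,\qquad M(\alpha,\beta)=D_\alpha X+YD_\beta,
\]
so that $M_{ef}=\alpha_ex_{ef}+\beta_fy_{ef}$.

The direction space of an edge or polygon is orthogonal to a mixed strategy, so it does not contain $\one^\T$. Multiplication by $Q^\T$ is therefore injective on it. It follows that each row $x_e=d_eQ^\T$ of $X$ is nonzero, that the rows $x_e$ of a polygon span a plane, and that the equation of the polygon $S$ is equivalent to
\begin{equation}\label{eq:polygon}
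\sum_e z^S_e\alpha_ex_e=0.
\end{equation}
Since $(z^S)^\T Y=0$, the left side of \eqref{eq:polygon} equals $(z^S)^\T M(\alpha,\beta)$. Call $(\alpha,\beta)$ \emph{feasible} if it is positive and satisfies the polygon equations of both players.

\begin{lemma}\label{lem:rank}
The value $\rho(A,B)$ is the minimum of $\rank M(\alpha,\beta)$ over feasible pairs. Each feasible pair gives an equivalent game of rank $\rank M(\alpha,\beta)$, whose payoffs are rational linear functions of $(\alpha,\beta)$ computable in polynomial time.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mult}, feasible pairs correspond to equivalent games $(A',B')$ up to the shifts $\one u^\T$ and $v\one^\T$. For $C=A'+B'$ we have $PCQ^\T=M(\alpha,\beta)$, so $\rank C\ge\rank M$. Choose the shifts so that the first row and column of $C$ vanish. Then neither the column space nor the row space of $C$ contains an all-ones vector, and $\rank C=\rank PCQ^\T$.
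\end{proof}

\subsection{Systems of Bi-affine Equations}

We use the following classical result, in which polynomials are densely encoded.

\begin{fact}[\citealp{Collins}; {\citealp[Chs.~11--14]{BPR}}]\label{fact:cad}
For rational polynomials in a fixed number of real variables, both of the following take polynomial time:
\begin{enumerate}
\item eliminating the quantifiers from a formula;
\item listing all sign vectors realized by a list of polynomials, each with a real algebraic point that realizes it.
\end{enumerate}
\end{fact}

A \emph{bi-affine system with $d$ parameters} has unknowns $t\in\R^d$ and $z_1,\dots,z_N\in\R$, where $N$ is unbounded. It consists of a quantifier-free formula $\Phi_i(t,z_i)$ for each $i$, called a \emph{unary condition}, and any number of equations
\begin{equation}\label{eq:biaffine}
(z_i,1)\,H(t)\,(z_j,1)^\T=0,\qquad i\ne j,
\end{equation}
where each $H$ is a $2\times2$ matrix of rational polynomials.

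\begin{lemma}\label{lem:biaffine}
For fixed $d$, one can decide in polynomial time whether a bi-affine system has a real solution, and if so compute one with real algebraic coordinates.
\end{lemma}
\begin{proof}
\emph{Step 1: Types of equations.} List the sign vectors of the entries and determinants of all the matrices $H$. We treat each in turn. Let $T\subseteq\R^d$ be the set on which it is realized. Equations with $H=0$ on $T$ are discarded.

If $H$ is nonsingular on $T$, call the equation a \emph{link}. It says that $(z_j,1)$ is proportional to the rotation of $(z_i,1)H$ by a right angle. So each of $z_i,z_j$ is an injective fractional linear function of the other.

Otherwise $H$ has rank one on $T$, with some entry $H_{ab}$ nonzero throughout $T$. Multiplying \eqref{eq:biaffine} by $H_{ab}$ turns it into
\[
(H_{1b}z_i+H_{2b})(H_{a1}z_j+H_{a2})=0.
\]
This is a disjunction of two \emph{atoms}, namely the vanishing of the two factors. For each $t\in T$, an atom holds for at most one value of its unknown.

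\emph{Step 2: Components.} In each connected component $K$ of the graph of links on $\{1,\dots,N\}$, choose a spanning tree and a root unknown $\zeta$. Composing along the tree writes every $z_i$, $i\in K$, as an injective fractional linear function of $\zeta$. Its coefficients come from a product of at most $N$ polynomial matrices, and have polynomial size because $d$ is fixed.

Let $\Psi_K(t,\zeta)$ state that all these denominators are nonzero and that all unary conditions and equations within $K$ hold. After multiplication by even powers of the denominators, this is a formula of polynomial size. For $t\in T$, its solution set $Z_K(t)$ is in bijection with the solutions of the subsystem on $K$. Each atom on $K$ holds for at most one element of $Z_K(t)$.

\emph{Step 3: 2-SAT.} Fix $t\in T$. Every equation between different components is a disjunction of two atoms. Form a 2-CNF formula with one Boolean variable per atom and with these disjunctions as clauses. Add the clause $\neg\phi\vee\neg\phi'$ whenever $\phi,\phi'$ are atoms on the same component $K$, possibly equal, and no element of $Z_K(t)$ satisfies both.

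We claim that $t$ extends to a solution if and only if every $Z_K(t)$ is nonempty and this formula is satisfiable. A solution gives a satisfying assignment through the truth values of its atoms. Conversely, take a satisfying assignment. Each atom on $K$ that is set to true holds for exactly one element of $Z_K(t)$, and any two such atoms hold for the same element. Choose that element, or any element of $Z_K(t)$ if there is no such atom. These choices solve the system.

\emph{Step 4: Parameters.} The test in Step 3 depends on $t\in T$ only through the truth values of the polynomially many formulas $\exists\zeta\,\Psi_K$ and $\exists\zeta\,(\Psi_K\wedge\phi\wedge\phi')$. Eliminate their quantifiers. Compute a point for each sign vector of the resulting polynomials together with those defining $T$, and run the test at each of these points that lies in $T$. If the test succeeds at $t^*$, compute each $\zeta$ and then each $z_i$ separately, by Fact~\ref{fact:cad} in at most $d+2$ variables. Calls to Fact~\ref{fact:cad} are nested to bounded depth, so the total time is polynomial.
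\end{proof}

\subsection{The Algorithm for Rank Reduction and the Main Result}

As with PATs, the optimal multipliers may be irrational. When $\rho>0$, we therefore output the multipliers as real algebraic numbers and the payoffs as rational linear combinations of them.

\begin{theorem}\label{thm:main}
In each of the following cases, a polynomial-time algorithm decides whether a rational game satisfies $\rho(A,B)\le k$ and, if it does, returns a solution of \eqref{eq:problem}:
\begin{enumerate}
\item[(i)] $k=0$ and the game is arbitrary;
\item[(ii)] $k=1$ and the game is reduced;
\item[(iii)] $k$ is any fixed nonnegative integer and the game is reduced and nondegenerate.
\end{enumerate}
\end{theorem}
\begin{proof}
Case (i) is Lemma~\ref{lem:zero}. We run that test first in the other two cases, and so assume $\rho\ge1$. We take the simpler case next.

\medskip\noindent\textbf{Case (iii).} For $j=1,\dots,k$ in turn, consider all $I\subseteq E$ and $J\subseteq F$ of size $j$. The matrix $M=M(\alpha,\beta)$ has rank $j$ if and only if, for some such pair,
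\begin{equation}\label{eq:minors}
\det M_{I,J}\ne0,\qquad \det M_{I\cup\{e\},J\cup\{f\}}=0\quad\text{for all } e\notin I,\ f\notin J.
\end{equation}
Take the multipliers as the unknowns $z$, and introduce $2j$ parameters $t=(\alpha_I,\beta_J)$, tied to the corresponding unknowns by unary conditions. The first requirement in \eqref{eq:minors} involves only $t$. In the bordered determinant, $\alpha_e$ occurs only in one row and $\beta_f$ only in one column, so its vanishing is an equation of the form \eqref{eq:biaffine}.

Positivity is unary. By Lemma~\ref{lem:mult}(c), the polygon equations read $\alpha_e=\alpha_{e'}$ or $\beta_f=\beta_{f'}$, and these are also of the form \eqref{eq:biaffine}. Lemma~\ref{lem:biaffine} solves each of these polynomially many systems. By Lemma~\ref{lem:rank}, the first solution found solves \eqref{eq:problem}, and if there is none then $\rho>k$.

\medskip\noindent\textbf{Case (ii).} Now a polygon equation may involve many multipliers. We replace it by unary conditions, after handling some exceptional solutions separately.

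\emph{Step 1: Exceptional solutions.} For each $e\in E$, test whether some feasible pair makes every row of $M$ a multiple of $x_e$. This is a linear program, since by homogeneity positivity can be written $\alpha,\beta\ge\one$. Do the same for the columns of $M$ and each column of $Y$. If a test succeeds, we are done. Assume that all fail.

\emph{Step 2: The system.} For each $(g,h)\in E\times F$, impose positivity and \eqref{eq:minors} with $I=\{g\}$, $J=\{h\}$ and $t=(\alpha_g,\beta_h)$. The row space of $M$ is then spanned by the vector $c$ with $c_f=M_{gf}/M_{gh}$. Here $c_h=1$, and $c_f$ depends only on $(t,\beta_f)$. The identity $M_{ef}=M_{eh}c_f$ holds for all $e,f$ and reads
\begin{equation}\label{eq:solve}
\alpha_e\,(x_{ef}-x_{eh}c_f)=\beta_hy_{eh}c_f-\beta_fy_{ef}.
\end{equation}
Add the following two conditions, and their analogues with the players exchanged.
\begin{enumerate}
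\item[(U)] For each polygon $S$ of $A$ and each $f\in F$: if $x_{ef}-x_{eh}c_f\ne0$ for all edges $e$ of $S$, then the values of $\alpha_e$ obtained by solving \eqref{eq:solve} satisfy \eqref{eq:polygon}.
\item[(V)] The vector $c$ is not in the finite set $\mathcal X=\{x_e/x_{eh}:x_{eh}\ne0\}$.
\end{enumerate}
Take any feasible pair with $\rank M=1$, and any $(g,h)$ with $M_{gh}\neq0$. It satisfies (U) by \eqref{eq:solve}, and it satisfies (V) because Step 1 failed.

\emph{Step 3: Every solution of the system is feasible.} Suppose that a solution violates \eqref{eq:polygon} for a polygon $S$. Then $(z^S)^\T M$ is a nonzero multiple of $c$. It also lies in the plane $V$ spanned by the rows $x_e$ of $S$, so $c\in V$.

The linear map $x\mapsto x-x_hc$ has kernel $\R c$, so it maps $V$ onto a line. By (V) and $x_e\neq0$, no $x_e$ lies in the kernel. The vectors $x_e-x_{eh}c$, for the edges $e$ of $S$, are thus nonzero and parallel. Some coordinate $f$ is therefore nonzero in all of them. Now (U) and \eqref{eq:solve} give \eqref{eq:polygon}, a contradiction. The argument for the column player is symmetric.

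\emph{Step 4: Solving the system.} Each instance of (U) is a unary condition on $(t,\beta_f)$ of polynomial size. To handle (V), order $F$ and view vectors as sequences. Let $w$ range over the empty sequence and the proper prefixes of members of $\mathcal X$. Then $c\notin\mathcal X$ if and only if, for some $w$, the vector $c$ begins with $w$ and $w$ followed by the next coordinate of $c$ is not a prefix of any member of $\mathcal X$.

For fixed $w$, this is a conjunction of unary conditions. There are at most $|E||F|+1$ choices of $w$ for each player. We obtain polynomially many bi-affine systems with two parameters, and Lemmas~\ref{lem:biaffine} and~\ref{lem:rank} complete the proof.
\end{proof}

Case (iii) uses nondegeneracy only to ensure that all polygons are triangles, which the algorithm can check.

\section{Hardness of Rank Reduction in the Remaining Cases}\label{sec:hard}

We now show that the remaining entries of the table in the introduction are NP-hard. In particular, unless $\mathrm{P}=\mathrm{NP}$, the theorem of \citet{HG} has no unrestricted polynomial-time analogue for best-response equivalence.

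\begin{theorem}\label{thm:hard}
Deciding whether $\rho(A,B)\le k$ is NP-hard in each of the following cases:
\begin{enumerate}
\item[(i)] $k=1$ and the game is arbitrary;
\item[(ii)] $k\ge2$ is any fixed integer and the game is reduced;
\item[(iii)] $k$ is part of the input and the game is reduced and nondegenerate.
\end{enumerate}
\end{theorem}
\begin{proof}
Case (ii) is proved in Appendix~\ref{app}.

\medskip\noindent\textbf{Case (i).} We reduce from \textsc{Betweenness}, which is NP-complete \citep{Opatrny}. Given triples $(x,y,z)$ of distinct elements of $\{1,\dots,n\}$, it asks for a linear order in which $y$ lies between $x$ and $z$ for every triple. The game has $n$ columns and the following rows.
\begin{itemize}
\item Row $0$ is zero in both matrices.
\item For each column $j$, an \emph{anchor} row is $-\one^\T$ in $A$ and $\mathbf e_j^\T$ in $B$.
\item For each triple, there is a row that in $A$ is $0$ at $x,y$ and $-1$ elsewhere. In $B$ it is $1$ at $x$, $0$ at $y,z$, and $n$ elsewhere.
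\end{itemize}
The set $\br_A(q)$ consists of the rows that vanish on the support of $q$. Hence $A'\sim A$ if and only if $A'=A''+\one u^\T$, where $A''$ has the sign pattern of $A$. (For necessity, subtract row $0$ and consider pure $q$.) Mixtures of one or two anchors show that $B^\T$ is reduced and that every pair of columns is an edge. By Lemma~\ref{lem:mult}, the equivalent matrices for the column player are exactly $B'=\beta B+v\one^\T$ with $\beta>0$.

Suppose a valid order exists, and let $c_j\in\{1,\dots,n\}$ be the position of $j$. Define $C$ to be zero in row $0$, $-1$ in the anchors, and $(c_j-c_y)/(c_x-c_y)$ in column $j$ of the row of $(x,y,z)$. Then $C-B$ has the sign pattern of $A$, and $C=rc^\T+v\one^\T$ for some $r,v$. The game $(C-B,B-v\one^\T)$ is equivalent to $(A,B)$ and has rank at most one.

Conversely, suppose $A'+B'=rc^\T$. Subtracting row $0$ shows that each row of $A''+\beta B$ is a linear combination of $c^\T$ and $\one^\T$. The row of $(x,y,z)$ is positive at $x$, zero at $y$ and negative at $z$. So $c_y$ lies strictly between $c_x$ and $c_z$, and sorting by $c$, with ties broken arbitrarily, gives a valid order.

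\medskip\noindent\textbf{Case (iii).} We reduce from \textsc{Vertex Cover}. Let $G$ be a graph with $\ell$ edges and minimum cover size $\tau$.

\emph{Step 1: The game.} Create one index for each vertex and one for each incident vertex--edge pair. Number them $1,\dots,N$, and let $o(i)$ be the vertex of index $i$. Let $Z$ be the $N\times N$ block diagonal matrix with a block $(-2)$ for each vertex index and a block $\left(\begin{smallmatrix}-1&1\\0&-1\end{smallmatrix}\right)$ on the two indices of each edge. Let $W_{ij}=[i=j]+2[o(i)=o(j)]$. Then $Z$ is nonsingular and $W$ is positive definite.

Both players have strategies $0,\dots,N$, and strategy $0$ always pays its player zero. Write $\bar p,\bar q$ for mixed strategies with coordinate $0$ removed. For $i,j\ge1$, the payoffs are
\[
(Aq)_i=(W\bar q)_i-2-\epsilon^i,\qquad
(B^\T p)_j=\Big((ZW)^\T\big(\bar p-\tfrac1{N+1}\one\big)\Big)_j-\epsilon^j,
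\]
where $0<\epsilon\le1/4$ is small and has polynomial bit length.

\emph{Step 2: Nondegeneracy.} This is the usual lexicographic perturbation. Suppose that a strategy with support $T$ has a set $S$ of $|T|+1$ best responses. Its probabilities and the common payoff solve $|T|+2$ linear equations in $|T|+1$ unknowns. With the unperturbed payoffs as coefficients, the right sides are $\epsilon^i$ for $i\in S\setminus\{0\}$, zero for $i=0$, and $1$ for the normalization.

The coefficient matrix has a nonzero integer left null vector $((y_i)_{i\in S},y_*)$ of polynomial bit length, independent of $\epsilon$. The $y_i$ are not all zero, and the column of the common payoff gives $\sum_iy_i=0$. So $y_i\neq0$ for some $i\ge1$, and $\epsilon$ is a root of the nonzero polynomial $y_*+\sum_{i\ge1}y_i\epsilon^i$. Cauchy's root bound excludes this for a suitable $\epsilon=2^{-\mathrm{poly}(N)}$.

\emph{Step 3: The equivalence class.} Row $i$ is the unique best response to $\mathbf e_i$. On the segment from $\mathbf e_0$ to $\mathbf e_i$, only rows $0$ and $i$ are best responses. If $o(i)=o(l)$, then on the segment from $\mathbf e_i$ to $\mathbf e_l$ only rows $i$ and $l$ are best responses. By continuity, all these pairs are edges. If $o(i)\ne o(l)$, then $(Aq)_i+(Aq)_l\le3-4<0$ for all $q$, so $\{i,l\}$ is not an edge.

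Thus $A$ is reduced, and its graph consists of one clique for each vertex of $G$, the cliques sharing only row $0$. By Lemma~\ref{lem:mult}, the matrices $A'\sim A$ are obtained, up to a shift, by multiplying each row $i\ge1$ by $\lambda_{o(i)}$, where $\lambda$ is an arbitrary positive vector on the vertices.

Since $ZW$ is nonsingular, for $\epsilon=2^{-\mathrm{poly}(N)}$ all columns tie at a fully mixed $p$. Near this $p$, the payoffs of columns $1,\dots,N$ take all sufficiently small values independently. So $B^\T$ is reduced, every pair of columns is an edge, and $B'=\beta B+v\one^\T$. By scaling the game we may take $\beta=1$.

\emph{Step 4: The rank.} Clear row $0$ and column $0$ by shifts, which is optimal by the proof of Lemma~\ref{lem:rank}. What remains of $A'+B'$ is $(\Lambda+Z)W$, where $\Lambda$ is diagonal with entries $\lambda_{o(i)}$. Its rank is
\[
\ell+\#\{\text{vertices }w:\lambda_w\ne2\}+\#\{\text{edges }ww':\lambda_w\ne1\text{ and }\lambda_{w'}\ne1\}.
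\]
The vertices with $\lambda_w=1$, together with one end of each edge counted in the last term, form a cover. So the rank is at least $\ell+\tau$. Equality holds when $\lambda$ is $1$ on a minimum cover and $2$ elsewhere. Hence $\rho(A,B)=\ell+\tau$.
\end{proof}

\section{An Example and Algorithmic Implications}\label{sec:impl}

\subsection{Example}\label{sub:example}

Let both players have strategies $0,\dots,n-1$, with $n\ge2$, and define the reduced game
\[
a_{ij}=i\big([i=j]-\tfrac23\big),\qquad b_{ij}=[j\ge1]\big(\tfrac1n-[i=j]\big).
\]
After shifts clear row $0$ and column $0$, what remains of $A+\gamma B$ is the diagonal matrix with entries $1-\gamma,\dots,n-1-\gamma$. The least rank of a PAT is therefore $n-2$.

Row $i\ge1$ pays $i(q_i-2/3)$, and at most one of these numbers is nonnegative. Replacing the factor $i$ by $[i\ge1]$ thus preserves all best responses. The sum of the payoffs becomes $\frac1n[j\ge1]-\frac23[i\ge1]$, which shifts remove. Hence $\rho(A,B)=0$.

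\subsection{Algorithmic Implications}

For the purpose of computing equilibria, the input need not be reduced. Lemma~\ref{lem:delete} and Theorem~\ref{thm:main}(iii) give the following at once.

\begin{corollary}
Fix $k$. Given a nondegenerate rational game with $\rho(A,B)\le k$, one can compute in polynomial time a game on subsets of the strategies that has rank at most $\rho(A,B)$ and exactly the same equilibria.
\end{corollary}

For $k=1$, nondegeneracy is not needed either. We use the theorem of \citet{AGMSS} that an exact NE of any rational game of rank at most one, possibly degenerate, can be found in polynomial time.

\begin{corollary}\label{cor:NE}
Given a rational game with $\rho(A,B)\le1$, one can compute an exact NE in polynomial time. The equivalent game of low rank need not be supplied.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:delete}, we may assume that the game is reduced. If $\rho=0$, Lemma~\ref{lem:zero} gives an equivalent rational zero-sum game, which we solve. Otherwise Theorem~\ref{thm:main}(ii) gives an equivalent game $(\hat A,\hat B)$ of rank one. Its multipliers are positive roots of integer polynomials of polynomial size, so we can compute a lower bound $\kappa=2^{-\mathrm{poly}}$ on them. It remains to deal with irrational payoffs.

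Approximate $\hat A$ and $\hat A+\hat B$ entrywise within $\delta$ by rational matrices $A^*$ and $C$. Let $c_{ij}$ be an entry of $C$ of largest modulus $\mu$. Let $C^*$ be the product of column $j$ and row $i$ of $C$, divided by $c_{ij}$, or let $C^*=0$ if $\mu=0$. Each $2\times2$ minor of $C$ has modulus at most $\min(4\mu\delta+2\delta^2,2\mu^2)\le6\mu\delta$. So $C^*$ is entrywise within $6\delta$ of $C$. The rational game $(A^*,C^*-A^*)$ therefore has rank at most one and is within $8\delta$ of $(\hat A,\hat B)$.

Compute an NE of this game, with supports $S,T$. At this profile, each pure strategy in the supports falls short of a best response by at most $16\delta$ in $(\hat A,\hat B)$. Following improving edges from it to a best response, Lemma~\ref{lem:mult}(a) bounds its shortfall in $(A,B)$ by $16\delta/\kappa$.

Finally, minimize $\eta$ over profiles supported in $S,T$, subject to every strategy in $S$ and $T$ having shortfall at most $\eta$ in $(A,B)$. The data of this linear program come only from the input. Its optimum is thus either $0$ or at least some $\eta_0=2^{-\mathrm{poly}}$ that is independent of $S,T,\delta$. If $\delta<\kappa\eta_0/16$, the optimum is $0$ and an optimal solution is an exact NE.
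\end{proof}

\section{Conclusion}\label{sec:concl}

We have extended optimal rank reduction from PATs to best-response equivalence: to rank $0$ for all games, to rank $1$ for reduced games, and to every fixed rank for reduced nondegenerate games. For these three classes of games, the remaining cases are NP-hard. Every rational game with the best responses of a game of rank at most one can nevertheless be solved in polynomial time.

The exponent of the running time in Theorem~\ref{thm:main}(iii) grows with $k$, and we have not tried to optimize it. We do not know whether this case is fixed-parameter tractable in $k$.

\appendix
\section{Proof of Theorem~\ref{thm:hard}(ii)}\label{app}

We encode linear equations by polygons, and one quadratic equation by the rank bound. The source problem is the following.

\begin{lemma}\label{lem:quad}
Given a rational subspace $L$ with coordinates $\lambda_2,\dots,\lambda_{N-1}$ and a positive rational vector in $L$, it is NP-hard to decide whether some positive $\lambda\in L$ satisfies $\lambda_2\lambda_3=\lambda_4\lambda_5$.
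\end{lemma}
\begin{proof}
We adapt the argument of \citet{Matsui}. Take a 3-SAT instance with at least two variables and three literals per clause. Introduce unknowns $0<b_i<1$ for its variables, and unknowns $y_{ij}>\max(0,b_i+b_j-1)$ for $j<i$. Require that the literal values, $b_i$ or $1-b_i$, of each clause sum to more than $1/2$. Put
\[
s=\sum_i9^ib_i,\qquad w=\sum_i81^ib_i+2\sum_{j<i}9^{i+j}y_{ij}-1,
\]
and require $w>0$. The point $b_i=1/2$, $y_{ij}=1$ satisfies these strict linear inequalities. We claim that the instance is satisfiable if and only if some solution has $w=s^2$.

Let $\delta_i=\min(b_i,1-b_i)$. Then $b_i(1-b_i)\ge\delta_i/2$ and $y_{ij}-b_ib_j\ge-\delta_i$. Since $\sum_{j<i}9^j<9^i/8$,
\[
w+1-s^2=\sum_i81^ib_i(1-b_i)+2\sum_{j<i}9^{i+j}(y_{ij}-b_ib_j)\ge\frac14\sum_i81^i\delta_i .
\]
If $w=s^2$, then every $\delta_i\le4/81<1/6$, and rounding $b$ satisfies all clauses. Conversely, take $b$ near a satisfying assignment and $y$ near its lower bounds, so that $w+1-s^2<1$. Then increase $y_{21}$ until $w=s^2>0$.

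Finally, add positive slack variables and a copy $s'$ of $s$, and homogenize with a positive variable $\tau$. The constraints become positivity within a subspace, and the quadratic equation becomes $w\tau=ss'$.
\end{proof}

Fix $k\ge2$ and an instance of Lemma~\ref{lem:quad}. By adding free coordinates, assume $N\ge2k+2$. Add two more coordinates $\lambda_1,\lambda_N$. Let $(\sigma_{ls})$ be the $H\times N$ integer matrix with rows $(1,\ell,-1)$, where $\ell$ ranges over the zero vector and the coefficient vectors of integer equations for $L$. Its kernel is given by $\lambda_1=\lambda_N$ and $(\lambda_2,\dots,\lambda_{N-1})\in L$.

Call a positive kernel vector \emph{admissible} if
\[
\kappa_{li}:=\sum_{s=1}^i\sigma_{ls}\lambda_s>0\qquad(1\le l\le H,\ 1\le i<N).
\]
Every positive vector in $L$ extends to an admissible vector by taking $\lambda_1=\lambda_N$ large. In particular, we can compute a rational admissible vector $\mu$.

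\medskip\noindent\emph{Step 1: Nested thresholds.} Let $J=\{-N,\dots,N\}$. For $j\in J$, let $\langle j\rangle$ be the set of nonzero integers between $0$ and $j$ inclusive. Functions on $J$ are identified with vectors and extended linearly to distributions. For $s\in J\setminus\{0\}$, put
\[
\pi_s(j)=[s\in\langle j\rangle],\qquad g_s=\pi_s-\pi_{-s}-1+3^{-|s|},\qquad \theta=3^{-N-1}.
\]

\begin{lemma}\label{lem:nested}
Let $q$ be a distribution on $J$, and let $\tilde g_s$ be numbers with $|\tilde g_s-g_s(q)|<\theta$. Then $\{s:\tilde g_s\ge0\}=\langle i\rangle$ for some $i$, and $\tilde g_s\ne0$ for $s\ne i$. For every positive $\lambda$, the maximizers of $j\mapsto\sum_{s\in\langle j\rangle}\lambda_{|s|}\tilde g_s$ are $i$ and, if $i\neq0$ and $\tilde g_i=0$, the neighbor of $i$ towards $0$.
\end{lemma}
\begin{proof}
Checking each $j\in J$ gives $g_s\ge2g_{s+1}+3^{-s-1}\ge2g_{s+1}+3\theta$ for $1\le s<N$. Hence $\tilde g_s>2\tilde g_{s+1}$, and symmetrically $\tilde g_{-s}>2\tilde g_{-s-1}$. Also $g_1+g_{-1}=-4/3$, so $\tilde g_1+\tilde g_{-1}<0$. These inequalities give the sign pattern, and the sign pattern gives the maximizers.
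\end{proof}

\noindent\emph{Step 2: The game.} Let $\omega(j)=[j=0]$, let $h_l=l\theta/(H+1)$ for $0\le l\le H+1$, and let $\epsilon=\theta/(2+\sum_{l,s}|\sigma_{ls}|)$. Put $\sigma_{ls}=0$ for $s<0$. Define
\[
\xi_2=\pi_4,\quad\xi_3=\pi_5,\quad\eta_4=\pi_3,\quad\eta_5=\pi_2,\quad \xi_s=\pi_{s+1}\ \text{ for even $s$ with $6\le s\le 2k$},
\]
and let all other $\xi_s,\eta_s$ be zero. For $0\le l\le H$, set
\[
G_{sl}=g_s+\epsilon\xi_s+\epsilon\sum_{l'=1}^{l}\sigma_{l's}(\omega-h_{l'}).
\]
The columns are $j\in J$, and the rows are the pairs $(i,l)\in J\times\{0,\dots,H\}$. For admissible $\lambda$, define
\[
A^\lambda_{(i,l),j}=\sum_{s\in\langle i\rangle}\lambda_{|s|}G_{sl}(j),\qquad
B^\lambda_{(i,l),j}=\sum_{s\in\langle j\rangle}\lambda_{|s|}(g_{-s}+\epsilon\eta_s)(i).
\]
For $i\le0$ and for $i=N$, these rows do not depend on $l$, and we identify them to a single row for each such $i$. For $0<i<N$, row $(i,l)$ of $A^\lambda$ minus row $(i,l-1)$ is $\epsilon\kappa_{li}(\omega-h_l)$. The reduction outputs $(A^\mu,B^\mu)$, which has polynomial size.

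\medskip\noindent\emph{Step 3: All games $(A^\lambda,B^\lambda)$ are equivalent.} Fix $q$. For $0<i<N$, the best values of $l$ are determined by the signs of the numbers $q_0-h_l$, because $\kappa_{li}>0$ and the $h_l$ increase. For every $i$, the best payoff over $l$ is $\sum_{s\in\langle i\rangle}\lambda_{|s|}\tilde g_s(q)$, where
\[
\tilde g_s(q)=g_s(q)+\epsilon\xi_s(q)+\epsilon\sum_{l=1}^H\sigma_{ls}\max(0,q_0-h_l).
\]
By Lemma~\ref{lem:nested}, the best values of $i$ do not depend on $\lambda$ either. For the column player, note that $g_{-s}(i)=g_s(-i)$ and apply the lemma to the distribution of $-i$.

\medskip\noindent\emph{Step 4: The game is reduced, and some of its edges.} Let $h_l<h<h_{l+1}$ and $q=(1-h)\mathbf e_i+h\mathbf e_0$. Then $g_s(q)=3^{-|s|}-h>2\theta$ for $s\in\langle i\rangle$, and $g_s(q)\le-2/3$ otherwise. So $(i,l)$ is the unique best response. Taking $h=h_l$ instead shows that $\{(i,l-1),(i,l)\}$ is an edge for $0<i<N$ and $l\geq1$.

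For $1\le i\le N$ and $h_l<h<h_{l+1}$, the function $\tilde g_i$ changes sign on the segment from $(1-h)\mathbf e_{-1}+h\mathbf e_0$ to $(1-h)\mathbf e_i+h\mathbf e_0$. At a zero, the best responses are $(i-1,l)$ and $(i,l)$, so this pair is an edge. Similarly, column $j$ is the unique best response to row $(-j,0)$, and the columns $\{t-1,t\}$ form an edge for $1\le t\le N$.

\medskip\noindent\emph{Step 5: A yes-instance gives $\rho\le k$.} Take an admissible $\lambda$ with $\lambda_2\lambda_3=\lambda_4\lambda_5$. In $A^\lambda+B^\lambda$, the products that carry no factor $\epsilon$ sum to
\[
\sum_{s\neq0}\lambda_{|s|}\big(\pi_{-s}(i)\pi_s(j)-\pi_s(i)\pi_{-s}(j)\big)=0.
\]
Terms that depend only on the row or only on the column are removed by shifts. What remains is a function of the row times $\omega(j)$, the $k-2$ terms $\epsilon\lambda_s\pi_s(i)\pi_{s+1}(j)$ for even $6\le s\le 2k$, and
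\[
\epsilon\,\big(\pi_2(i),\pi_3(i)\big)\begin{pmatrix}\lambda_2&\lambda_5\\\lambda_4&\lambda_3\end{pmatrix}\big(\pi_4(j),\pi_5(j)\big)^\T .
\]
Each of these $k$ matrices has rank at most one. By Step 3, $\rho(A^\mu,B^\mu)\le k$.

\medskip\noindent\emph{Step 6: $\rho\le k$ gives a yes-instance.} Let $(A',B')\sim(A^\mu,B^\mu)$, and suppose $C=A'+B'$ has rank at most $k$. By Step 4 and Lemma~\ref{lem:mult}(a), there are $\lambda_{il}>0$ with
\[
a'_{(i,l)}-a'_{(i-1,l)}=\lambda_{il}G_{il}\qquad(1\le i\le N).
\]
Also, $a'_{(i,l)}-a'_{(i,l-1)}$ is a multiple of $\omega-h_l$, nonzero when $0<i<N$. Hence $\lambda_{il}G_{il}-\lambda_{i,l-1}G_{i,l-1}$ lies in the span of $\omega$ and $1$. The function $g_i+\epsilon\xi_i$ is not in this span, since its values at $i$ and $-i$ differ. So $\lambda_{il}=\lambda_i$ is independent of $l$.

The sum $\sum_{i=1}^N\lambda_iG_{il}$ is the difference of the rows with $i=N$ and $i=0$, so it too is independent of $l$. This gives $\sum_i\sigma_{li}\lambda_i=0$ for all $l$. Thus $(\lambda_2,\dots,\lambda_{N-1})$ is a positive vector in $L$.

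Likewise, for $t\ge1$, column $t$ of $B'$ minus column $t-1$ equals $\nu_t(g_{-t}+\epsilon\eta_t)$ for some $\nu_t>0$. For $s,t\ge2$, we obtain
\begin{align*}
R_{st}&:=C_{(s,0),t}-C_{(s-1,0),t}-C_{(s,0),t-1}+C_{(s-1,0),t-1}\\
&\phantom{:}=(\lambda_s-\nu_t)[s=t]+\epsilon\lambda_s[\xi_s=\pi_t]+\epsilon\nu_t[\eta_t=\pi_s].
\end{align*}
The same double difference, taken between rows $(1,1)$ and $(1,0)$, is nonzero for $t=1$ and zero for $t\ge2$. Therefore $\rank C\ge1+\rank R$.

Restrict $R$ to the rows $2,3,4,5$ and the even $s$ with $6\le s\le2k$, and to the columns $4,5$ and the corresponding $s+1$. This submatrix is block diagonal, with the $k-2$ nonzero entries $\epsilon\lambda_s$ and the block
\[
\begin{pmatrix}\epsilon\lambda_2&\epsilon\nu_5\\ \epsilon\nu_4&\epsilon\lambda_3\\ \lambda_4-\nu_4&0\\0&\lambda_5-\nu_5\end{pmatrix}.
\]
This block must have rank at most one. Its first row is positive, so $\nu_4=\lambda_4$, $\nu_5=\lambda_5$ and $\lambda_2\lambda_3=\lambda_4\lambda_5$. \qed

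\end{document}
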